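# THE PRICE OF IMBALANCE IN DEGREE-BASED DISTRIBUTED OPTIMIZATION OVER DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Gradient tracking with in-degree and out-degree weights converges linearly over strongly connected graphs without any Push-Sum variable. We ask how its rate depends on the imbalance $k$ of the graph, defined as half the sum of the absolute differences between in-degrees and out-degrees. We consider smooth strongly convex objectives and fixed graphs with $n$ agents and no parallel links, with the parameters tuned to the graph. For fixed $k$ and condition number, we estimate the worst-case convergence time up to factors polynomial in $n$. It is polynomial for $k=0$, but equals $3^{n/2}$ for $k=1$, which is attained by deleting one link from a balanced graph. We also find the exact exponential base whenever $k+1$ is a triangular number. For the remaining $k$, the base lies between two explicit numbers of the form $\sqrt{2k}+\frac12+O(k^{-1/2})$. The lower bounds hold already for surplus-based averaging, on graphs where Push-Sum averaging takes polynomial time.

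*Keywords:* multi-agent systems, distributed optimization, unbalanced graph, surplus-based consensus, worst-case convergence rate

*Classification:* 90C25, 68W15, 05C81

## 1. INTRODUCTION

In many multi-agent systems some links work in one direction only, and doubly stochastic weights are not available. The Push-Sum scheme [8] overcomes this with an auxiliary variable that learns a Perron vector. Push-DIGing [14] combines that scheme with gradient tracking.

Another approach uses one row stochastic and one column stochastic matrix. It includes the surplus-based averaging of Cai and Ishii [3] and the AB/Push-Pull methods [15, 16]. Cheng and Liang [4] built the two matrices from the in-degrees and out-degrees alone. They observed that the resulting algorithm needs fewer variables than Push-DIGing and reduces to the surplus-based method on the averaging problem.

The available rates for such methods involve global spectral quantities. For small step sizes the rate is governed by the inner product of the two Perron vectors [15], and recent bounds combine this inner product with mixing constants [11]. These quantities are understood at two extremes. On balanced graphs the Perron vectors are given by the degrees, and the lazy random walk mixes in polynomial time [2]. On general graphs a Perron vector can be exponentially skewed even when the spectral gap is constant [10]. For the simple random walk, the largest possible ratio of its entries is $(\frac23+o(1))(n-1)!$ [1], attained by graphs whose imbalance has order $n^2$.

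This leaves a question about the very data that the algorithm of [4] uses: *how slow can it be when the in-degrees and out-degrees almost agree?* To our knowledge, this has not been studied. Our contributions concern fixed imbalance $k$ and are as follows.

Firstly, we bound the skewness of the Perron vector and the depth of the worst bottleneck jointly in terms of $n$ and $k$, with no restriction on the degrees. Secondly, we construct graphs on which no choice of the two parameters avoids exponentially slow convergence. Together these results determine the worst-case convergence time, up to polynomial factors and the condition number, for infinitely many $k$:

| imbalance $k$ | 0 | 1 | 2 | 5 | 9 |
|---|---|---|---|---|---|
| time | polynomial | $(\sqrt3)^n$ | $(1+\sqrt2)^n$ | $(3.627\ldots)^n$ | $(4.732\ldots)^n$ |

For general $k$ they determine the base within $O(k^{-1/2})$. Thirdly, we show that Push-Sum averaging stays polynomial on all graphs with $k\le1$. Hence, for averaging, the variable removed in [4] can be worth an exponential factor after a single link failure.

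Section 2 fixes the notation and the problem. Section 3 gives the convergence analysis, Section 4 works out an example, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notation

The all-ones vector is $\mathbf 1$. Local vectors in $\mathbb R^m$ are stored as the rows of an $n\times m$ matrix, measured in the Frobenius norm. For $n\times n$ matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

The letter $C$ denotes positive constants depending only on $k$. We write $X\lesssim Y$ if $X\le Cn^cY$ with an absolute constant $c$.

### 2.2. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n\ge2$ nodes. An edge $(i,j)$, with tail $i$ and head $j$, means that $i$ sends to $j$.

**Assumption 1.** The graph is fixed and strongly connected, with no loops or parallel edges. Two opposite edges are allowed.

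The *imbalance* of $\mathcal G$ is
$$
\tfrac12\sum_{i=1}^n|d_i^{\rm in}-d_i^{\rm out}| .
$$
In graph exploration it is called the deficiency [6]. Deleting $k$ edges from a balanced graph gives imbalance at most $k$. The reversed graph $\mathcal G^-$ has the same imbalance as $\mathcal G$.

The *flow* of $\mathcal G$ is the positive solution, unique up to scaling, of
$$
d_i^{\rm out}y_i=\sum_{(j,i)\in\mathcal E}y_j,\qquad i\in\mathcal V. \tag{1}
$$
Below, adjacency and components ignore directions. Number the nodes so that $y_1\ge\dots\ge y_n$, breaking ties in favour of a node adjacent to one already numbered. Let $K_p$ be the component of $p$ in the subgraph induced by $\{1,\dots,p\}$. For $p<n$, the *parent* of $p$ is the smallest node outside $K_p$ that is adjacent to $K_p$.

This defines the elimination tree [12] of the ordering, rooted at $n$. The set $K_p$ consists of $p$ and its descendants, and every outside neighbour of $K_p$ is a proper ancestor of $p$. Let $j\wedge1$ be the lowest common ancestor of $j$ and $1$, and put
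$$
R=\frac{y_1}{y_n},\qquad \Lambda=\max_j\frac{y_j}{y_{j\wedge1}}\le R .
$$
Thus $R$ measures skewness and $\Lambda$ measures the worst bottleneck. The corresponding quantities for $\mathcal G^-$ are $R^-$ and $\Lambda^-$.

### 2.3. Problem formulation

The agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_{i=1}^nf_i$, where only agent $i$ knows $f_i$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

## 3. MAIN RESULTS

### 3.1. Distributed algorithm

For $\alpha>0$ and $\rho\in(0,1)$, the algorithm of [4] is
$$
\begin{cases}
\mathbf x^{t+1}=\Phi\mathbf x^t+\alpha\mathbf g^t,\\
\mathbf g^{t+1}=\Psi\mathbf g^t-\nabla f(\mathbf x^{t+1})+\nabla f(\mathbf x^t),
\end{cases}
\qquad \mathbf g^0=-\nabla f(\mathbf x^0). \tag{2}
$$
Here $\nabla f(\mathbf x)$ has rows $\nabla f_i(\mathbf x_i)$. The nonzero weights, for $(j,i)\in\mathcal E$, are
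$$
\phi_{ii}=1-\rho,\qquad \phi_{ij}=\frac{\rho}{d_i^{\rm in}},\qquad \psi_{jj}=\psi_{ij}=\frac1{d_j^{\rm out}+1}.
$$
Some indices are interchanged in the printed weights of [4]. We use the reading that makes $\Phi$ row stochastic and $\Psi$ column stochastic, as that paper requires.

Let $u,v$ be the probability vectors with $u^\top\Phi=u^\top$ and $\Psi v=v$, and put $\sigma=u^\top v$. They do not depend on $\rho$. The numbers $v_i/(d_i^{\rm out}+1)$ form the flow of $\mathcal G$, and the numbers $u_i/d_i^{\rm in}$ form the flow of $\mathcal G^-$. We normalize the flows in this way, so that $n^{-2}\le y_1\le1$.

Let $\gamma(\mathcal G,\alpha,\rho)$ be the supremum of $\limsup_t\|\mathbf x^t-\mathbf 1x^{*\top}\|^{1/t}$ over all $\mathbf x^0$ and all objectives satisfying Assumption 2. The optimally tuned *convergence time* is
$$
\tau(\mathcal G)=\inf\Big\{\frac1{1-\gamma(\mathcal G,\alpha,\rho)}:\ \alpha>0,\ \rho\in(0,1),\ \gamma(\mathcal G,\alpha,\rho)<1\Big\}.
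$$
We study $\tau(n,k)$, the maximum of $\tau(\mathcal G)$ over the $n$-node graphs of imbalance at most $k$.

### 3.2. Connection with other methods

Take $f_i(x)=\frac\mu2(x-c_i)^2$. As noted in [4], the pair $(\mathbf x,\mathbf g/\mu)$ then evolves by the matrix
$$
M=\begin{bmatrix}\Phi&\epsilon I\\ I-\Phi&\Psi-\epsilon I\end{bmatrix},\qquad \epsilon=\alpha\mu. \tag{3}
$$
With $\mathbf x^0=c$, this is the surplus-based method [3]. Push-Sum solves the same problem by the estimates $(\Psi^tc)_i/(\Psi^t\mathbf 1)_i$, and we define its convergence time in the same way.

### 3.3. Convergence analysis

For $k\ge1$, write
$$
k+1=\tfrac12d(d+1)+r,\qquad 0\le r\le d,\qquad \theta=\frac r{d+1}.
$$
Let $\lambda_d$ be the positive root of
$$
\lambda^d=d\lambda^{d-1}+(d-1)\lambda^{d-2}+\dots+1. \tag{4}
$$
Put $a_1=b_1=\sqrt3$, and put $a_k=b_k=\lambda_d$ if $r=0$. If $d\ge3$ and $r\ge1$, put
$$
a_k=\Big(d+1-\frac1{d-1}\Big)^{1-\theta}\Big(d+2-\frac1{d-1}\Big)^{\theta},\qquad
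b_k=\lambda_d\Big(\frac{\lambda_d}{\lambda_d-1}\Big)^{\theta}.
$$
For the two remaining values $k=3,4$, put $a_k=\lambda_2$ and $b_k=\lambda_3$.

**1) From the imbalance to the flow.** The first lemma is the main combinatorial estimate.

**Lemma 3.1.** Let $\mathcal G$ satisfy Assumption 1 and have imbalance at most $k$. If $k\ge1$, then $\Lambda R\le Cb_k^n$. If $k\le1$, then $\Lambda=1$. If $k=0$, then also $R=1$.

**2) From the flow to the rate.** The next two lemmas adapt standard tools. They hold for every graph satisfying Assumption 1, with absolute implied constants. Put
$$
T=\lceil8n^6\max\{\Lambda,\Lambda^-\}\rceil .
$$

**Lemma 3.2.** Let $(P,\pi)$ be either $(\Psi^\top,v)$, or $(\Phi,u)$ with $\rho=\frac12$. For all $t\ge0$ and all complex $z\ne1$ with $|z|=1$,
$$
\|P^t-\mathbf 1\pi^\top\|_\infty\le2^{1-\lfloor t/T\rfloor},\qquad \|(z-1)(zI-P)^{-1}\|\lesssim1. \tag{5}
$$

**Lemma 3.3.** Under Assumptions 1–2, let $\rho=\frac12$ and
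$$
E_t=\|\mathbf x^t-\mathbf 1x^{*\top}\|^2+L^{-2}\|\mathbf g^t+\nabla f(\mathbf x^t)-\nabla f(\mathbf 1x^{*\top})\|^2 .
$$
There is a step size depending only on $n$, $T$ and $L$ for which $E_t\le B(1-1/B)^tE_0$, where $1<B\lesssim\kappa T/\sigma$.

**3) Extremal graphs.** Fix a set $\mathcal R$ of $r$ residues modulo $d+1$. Let $\mathcal G_{n,k}$ have nodes $1,\dots,n$ and the following edges, whenever both ends exist:
$$
(i,i+1);\qquad (i,i-j)\ \text{ for }1\le j\le d;\qquad (i,i-d-1)\ \text{ for } i \bmod (d+1)\in\mathcal R .
$$
The edges of length one form a bidirectional path. The others form $2+\dots+d+r=k$ directed paths. Hence $\mathcal G_{n,k}$ satisfies Assumption 1 and has imbalance at most $k$.

**Lemma 3.4.** Let $k\ge1$ and $k\ne3,4$. On $\mathcal G_{n,k}$ we have $T\lesssim1$ and $\sigma\lesssim a_k^{-n}$. Moreover, there is $\zeta\in(0,1)$, depending only on $k$, such that $\sigma\lesssim\zeta^n\max\{u_j,v_j\}$ for all $j$.

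**4) No tuning removes the slow mode.** A small $\sigma$ is known to slow the method for small step sizes [3, 15]. We need a statement covering all parameters.

**Lemma 3.5.** Let $k\ge1$ and $k\ne3,4$. There is $n_0(k)$ such that, for all $n\ge n_0(k)$, $\alpha>0$ and $\rho\in(0,1)$,
$$
\gamma(\mathcal G_{n,k},\alpha,\rho)\ge1-64n^2\sigma .
$$
This holds even if the supremum defining $\gamma$ is restricted to the surplus-based method (3) with $\mathbf x^0=c$.

These lemmas give the main result.

**Theorem 3.6.** Under Assumptions 1–2, we have $\tau(n,0)\lesssim\kappa$. For every fixed $k\ge1$,
$$
a_k^n\lesssim\tau(n,k)\lesssim\kappa\,b_k^n .
$$
In particular:

1. $3^{n/2}\lesssim\tau(n,1)\lesssim\kappa\,3^{n/2}$.
2. If $k+1=d(d+1)/2$, then $\lambda_d^n\lesssim\tau(n,k)\lesssim\kappa\lambda_d^n$.
3. As $k\to\infty$, both $a_k$ and $b_k$ equal $\sqrt{2k}+\frac12+O(k^{-1/2})$.

*Proof.* We have $\sigma\ge\min_iv_i\ge1/(n^2R)$, and likewise $\sigma\ge1/(n^2R^-)$. Lemma 3.3 therefore gives
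$$
\tau(\mathcal G)\le2B\lesssim\kappa\max\{\Lambda R,\ \Lambda^-R^-\}.
$$
The upper bounds follow by applying Lemma 3.1 to $\mathcal G$ and $\mathcal G^-$.

For $k\ne3,4$ and $n\ge n_0(k)$, Lemmas 3.4 and 3.5 give the lower bound. Smaller $n$ are absorbed in the constant, since $\tau\ge1$. For $k=3,4$, use $\tau(n,k)\ge\tau(n,2)$.

For $d\ge2$, equation (4) gives $\lambda_d>d$ and
$$
\lambda_d=d+1-\sum_{j=1}^d\lambda_d^{-j}. \tag{6}
$$
Hence $a_k$ and $b_k$ both equal $d+1+\theta+O(1/d)$. Since $2k=(d+\frac12+\theta)^2+O(1)$, the last assertion follows. □

**Corollary 3.7.** Under Assumption 1, the convergence time of Push-Sum averaging is polynomial in $n$ on every graph of imbalance at most one, and on the graphs of Lemma 3.4. On every graph of imbalance at most $k$, where $k\ge1$, it is $\lesssim b_k^{n/2}$.

*Proof.* The denominators $(\Psi^t\mathbf 1)_i$ tend to $nv_i>0$. By (5), the convergence factor is at most $2^{-1/T}$, so the time is at most $2T$. Now use Lemmas 3.1 and 3.4, together with $\Lambda^2\le\Lambda R$ and its analogue for $\mathcal G^-$. □

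**Remark 3.8.** The lower bound uses a familiar mechanism: cutting a cycle with drift gives a path with a geometric stationary distribution. Here $v$ concentrates at one end and $u$ at the other. A single cut can change the flow by a factor close to $k+1$. The smaller base, about $\sqrt{2k}$, appears because $s$ backward edges leaving one node have distinct heads, and so cross cuts at least $s(s+1)/2$ times in total.

## 4. EXAMPLE

Let $n=2s+1$. Take a bidirectional path on $1,\dots,n$ and add the directed cycle $n\to n-2\to\dots\to3\to1\to n$. This graph is balanced, and all in-degrees and out-degrees are at most three. By Chebyshev's sum inequality, $\sigma\ge1/n$.

Now let the link $(1,n)$ fail. The remaining graph is $\mathcal G_{n,1}$, and its flow is proportional to
$$
y_{2i+1}=3^{s-i},\qquad y_{2i}=2\cdot3^{s-i}.
$$
The flow of the reversed graph is the mirror image. Multiplying by the degree factors and normalizing gives
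$$
\sigma=\frac{10\,(4s-1)\,3^s}{9\,(7\cdot3^s-6)(3^s-1)} .
$$

| $n$ | 21 | 51 | 101 |
|---|---|---|---|
| $\sigma$ before the failure | $\ge1/21$ | $\ge1/51$ | $\ge1/101$ |
| $\sigma$ after the failure | $1.0\cdot10^{-4}$ | $1.9\cdot10^{-11}$ | $4.4\cdot10^{-23}$ |

Only two agents see a change of degree. Yet by Lemma 3.5, for large $n$, no retuning of $\alpha$ and $\rho$ restores a polynomial convergence time.

## 5. CONCLUSIONS

For degree-based gradient tracking, one unit of imbalance raises the worst-case convergence time from polynomial to $3^{n/2}$, up to polynomial factors. We found the exact base for $k=1$ and for triangular $k+1$. For other $k$ we proved bounds that differ by $O(k^{-1/2})$, and the exact base remains open. We have not optimized the polynomial factors or the dependence of the constants on $k$.

## APPENDIX

### Proof of Lemma 3.1

*Step 1: a cut inequality.* For an edge $e$, let $y(e)$ be the flow at its tail. Let ${\rm in}(S)$ and ${\rm out}(S)$ be the sets of edges entering and leaving $S\subset\mathcal V$. Summing (1) and counting degrees give
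$$
\sum_{e\in{\rm in}(S)}y(e)=\sum_{e\in{\rm out}(S)}y(e),\qquad
|{\rm in}(S)|-|{\rm out}(S)|=\sum_{i\in S}(d_i^{\rm in}-d_i^{\rm out})\le k. \tag{7}
$$
Take $S=K_p$ with $p<n$. Outgoing edges have $y(e)\ge y_p$, and incoming edges have $y(e)\le y_p$. Let $\mathcal I$ be any set of $\min\{k+1,|{\rm in}(S)|\}$ incoming edges. At most $|{\rm out}(S)|-1$ incoming edges lie outside $\mathcal I$, so (7) yields
$$
y_p\le\sum_{e\in\mathcal I}y(e). \tag{8}
$$

*Step 2: the tree has few leaves.* If $y$ is constant, then $\Lambda=R=1$. Suppose it is not, and let $p$ be a leaf. Then $p$ has no neighbour in $\{1,\dots,p-1\}$. By the tie-breaking rule, neither has any later node with flow $y_p$.

The component $S$ of $p$ in $\{i:y_i\ge y_p\}$ is therefore disjoint from $\{1,\dots,p-1\}$. The flow is constant on $S$ and strictly smaller at its outside neighbours. By (7), $|{\rm in}(S)|-|{\rm out}(S)|\ge1$. Different leaves give disjoint sets $S$, so there are at most $k$ leaves.

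For $k=0$ this is impossible, so $y$ is constant. For $k=1$ the tree is a path starting at node $1$, so $\Lambda=1$.

*Step 3: reduction to a segment.* The tree paths from $j$ to $j\wedge1$ and from $1$ to $n$ share no edge. Hence
$$
\Lambda R\le\prod_{p<n}\frac{y_p}{y_{{\rm parent}(p)}} .
$$
The edges of the tree split into at most $2k$ segments $p_0,\dots,p_H$, where $p_{i+1}$ is the parent of $p_i$ and each interior node has exactly one child. Put $z_i=y_{p_i}$. It suffices to prove, for each segment, that
$$
z_0\le Cb_k^Hz_H. \tag{9}
$$
Put $S_i=K_{p_i}$ for $0\le i<H$. Then $S_i=S_{i-1}\cup\{p_i\}$ for $1\le i<H$. An edge entering $S_i$ either has its tail among $p_{i+1},\dots,p_{H-1}$, or has its tail at $p_H$ or an ancestor of $p_H$. We call an edge of the second kind *old*. It satisfies $y(e)\le z_H$.

The cases $k=3,4$ follow from $k=5$, so we treat $k\le2$ and $k\ge5$.

*Step 4: the cases $k=1,2$.* Write $b=b_k$ and set $z_i=z_H$ for $i>H$. Call $i<H$ *tight* if at least $k+1$ edges enter $S_i$ and all of them have tail $p_{i+1}$. By (8), we always have $z_i\le(k+1)z_{i+1}$. If $i<H$ is not tight, then
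$$
z_i\le kz_{i+1}+z_{i+2}.
$$
If $i\ge1$ is tight, the heads of its incoming edges are distinct, so at least $k$ of these edges also enter $S_{i-1}$. Then $i-1$ is not tight, and (8) gives
$$
z_{i-1}\le z_i+kz_{i+1}\le(2k+1)z_{i+1}.
$$

We show by downward induction that $z_i\le b^{H+2-i}z_H$ for every non-tight $i\le H+2$. This is clear for $i\ge H$. For $i<H$ there are three cases.

- If $i+1$ is tight, then $i+2$ is not, and $z_i\le(2k+1)z_{i+2}$. Use $2k+1\le b^2$.
- If $i+2$ is tight, then $i+3$ is not, and $z_i\le(2k^2+2k+1)z_{i+3}$. Use $2k^2+2k+1\le b^3$.
- If neither is tight, use $kb+1\le b^2$.

All three inequalities hold for $(k,b)=(1,\sqrt3)$ and $(2,1+\sqrt2)$. Since $0$ or $1$ is not tight, (9) follows.

*Step 5: a potential for $k\ge5$.* Now $d\ge3$. Put
$$
\lambda=\lambda_d,\qquad \omega=\frac\lambda{\lambda-1},\qquad w(l)=1-\lambda^{-l}.
$$
Then $b_k=\lambda\omega^\theta$. By (6), $\lambda\ge d+\frac12$ and $\sum_{j=1}^dw(j)=\lambda-1$. Convexity of $1/x$ gives
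$$
\frac1{\lambda-1/2}\le\ln\omega\le\frac12\Big(\frac1\lambda+\frac1{\lambda-1}\Big).
$$
It follows that
$$
\frac1{d+1}\le\frac{\lambda\ln\omega}{d+1}\le\frac{w(d)}d,\qquad
\frac{d+1}{(d+2)(\lambda-1)}\le\ln\omega,\qquad
\lambda\omega^{-d/2}\ge2. \tag{10}
$$
For the first relation, use $1\le\lambda\ln\omega\le1+\frac1{d+2}$ and $\lambda^d\ge(d+1)(d+2)/2$. For the second, use $\lambda\ge(d+3)/2$. For the third, use $d\ln\omega\le36/35$ and $\lambda\ge7/2$.

Choose sets $\mathcal I_i\subset{\rm in}(S_i)$ of size $\min\{k+1,|{\rm in}(S_i)|\}$, successively for $i=H-1,\dots,0$. At each stage keep all edges of $\mathcal I_{i+1}$ that still enter $S_i$. A selected edge then belongs to $\mathcal I_i$ exactly for $i$ in an interval $[h,t]$. Its head is $p_h$ if $h\ge1$, and lies in $S_0$ if $h=0$.

From now on, consider only selected edges that are not old. If such an edge has tail $p_q$, give it the following weight at each level $i$ with $h\le i<q$:
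$$
w(i-h+1)\quad\text{if } i\le t,\qquad\qquad 2^{t-i}w(t-h+1)\quad\text{if } i>t .
$$
Let $V_i'$ and $V_i''$ be the sums of $y(e)$ times the weight over the edges of the first and second type, and put $V_i=V_i'+V_i''$. Let $s_i$ be the sum of $y(e)$ over the edges of the first type. Then $V_{H-1}=0$. Moreover,
$$
V_i'\le s_i\le\omega V_i',\qquad z_i\le s_i+(k+1)z_H, \tag{11}
$$
where the last inequality is (8).

For $1\le i<H$, let $W_i$ be the total weight at level $i-1$ of the edges with tail $p_i$. At most $k+1$ edges share a value of $t$, so $W_i\le2(k+1)$. Put $\Delta_i=W_i-(\lambda-1)$. Since $w(l-1)=\lambda w(l)-(\lambda-1)$ and $w(0)=0$,
$$
\begin{aligned}
V_{i-1}&=\lambda V_i'-(\lambda-1)s_i+2V_i''+z_iW_i\\
&\le\lambda V_i'+\Delta_is_i+2V_i''+Cz_H .
\end{aligned} \tag{12}
$$
Let $N_i$ be the sum of $t-h+1$ over the edges with tail $p_i$, and put
$$
x_i=\frac{N_i-d(d+1)/2}{d+1}\ge-\frac d2 .
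$$
Call $i$ *regular* if none of these edges has its head in $S_0$. Since $|\mathcal I_0|\le k+1$, at most $k+1$ indices are irregular. Step 6 proves that
$$
\lambda V_i'+\Delta_is_i\le\lambda\omega^{x_i}V_i'\qquad\text{for regular } i. \tag{13}
$$

By (10), $2\le\lambda\omega^{x_i}$. Thus (12) and (13) give $V_{i-1}\le\lambda\omega^{x_i}V_i+Cz_H$ for regular $i$. For irregular $i$ the same holds with an extra factor $C$ on the first term.

Edges with tails $p_1,\dots,p_q$ can be selected only in $\mathcal I_0,\dots,\mathcal I_{q-1}$. Hence $\sum_{i\le q}N_i\le(k+1)q$, that is, $\sum_{i\le q}x_i\le\theta q$. Iterating the recursion, we obtain
$$
V_0\le Cz_H\sum_{q=0}^{H-2}(\lambda\omega^\theta)^q .
$$
Together with (11), this proves (9).

*Step 6: proof of (13).* Drop the index $i$ from $\Delta_i,x_i,s_i,V_i'$. For each $j\ge1$ there is at most one edge from $p_i$ to $p_{i-j}$. Let $l_j\in\{0,\dots,j\}$ be the number of levels at which it is selected, with $l_j=0$ if there is no such edge. Its weight at level $i-1$ is $G_j=2^{l_j-j}w(l_j)$. With $D_j=w(j)-G_j$, we have
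$$
\Delta=\sum_{j>d}G_j-\sum_{j\le d}D_j,\qquad
(d+1)x=\sum_{j>d}l_j-\sum_{j\le d}(j-l_j).
$$

We first bound the gains. For $1\le l\le j$ we have $2^{l-j}\le l/j$. For $1\le l\le d$ this also gives $2^{l-d-1}\le l/(2d)$. Therefore, for $j>d$,
$$
G_j\le\frac{l_j}{d+2},\quad\text{except that } G_{d+1}\le1 \text{ when } l_{d+1}=d+1. \tag{14}
$$

Next we bound the losses. If $j\le d$ and $l_j=j$, then $D_j=0$. If $j\le d$ and $o=j-l_j\ge1$, then
$$
D_j\ge\max\Big\{\frac{o\,w(d)}d,\ \frac{o+1}{d+2}\Big\}. \tag{15}
$$
When $l_j=0$, this follows from the concavity of $w$ and from $w(j)\ge1-3^{-j}\ge\frac{j+1}{j+2}$. When $l_j\ge1$, it follows from $o+1\le d$ and
$$
D_j\ge1-2^{-o}\ge\frac o{o+1}\ge\frac{o+1}{o+3}.
$$

Suppose $\Delta\le0$. By (14), (15) and the first relation in (10), $\Delta\le\lambda x\ln\omega$. Since $s\ge V'$, the left side of (13) is at most $\lambda V'e^{\Delta/\lambda}\le\lambda\omega^xV'$.

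Suppose $\Delta>0$. By (11), it suffices to show that $1+\Delta/(\lambda-1)\le\omega^x$. If $l_j=j$ for all $j\le d+1$, then $x\ge1$ and $\Delta\le x$, and Bernoulli's inequality applies.

Otherwise, either the exception in (14) does not occur, or its excess $1/(d+2)$ is cancelled by the second bound in (15) for some $j\le d$. In both cases $0<\Delta\le(d+1)x/(d+2)$. The second relation in (10) now gives $\Delta/(\lambda-1)\le x\ln\omega$, which completes the proof. □

### Proof of Lemma 3.2

The first estimate is a Poincaré argument for nonreversible chains, as in [7]. The second uses the sector bound that comes from a cycle decomposition, as in [13].

The matrix $P$ is a random walk on $\mathcal G$ or $\mathcal G^-$. For the flow of that graph, $\pi_i\le ny_i$, and $\pi_iP_{ij}\ge y_i/2$ on every edge. Also $P_{ii}\ge1/n$. For $f\in\mathbb C^n$, use the inner product of $\ell^2(\pi)$ and put
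$$
\mathcal D(f)=\tfrac12\sum_{i,j}\pi_iP_{ij}|f_i-f_j|^2={\rm Re}\,\langle f,(I-P)f\rangle_\pi .
$$
By Cauchy–Schwarz, $\|(I-P)f\|_\pi^2\le2(1-1/n)\mathcal D(f)$. Hence
$$
\|Pf\|_\pi^2\le\|f\|_\pi^2-\tfrac2n\mathcal D(f). \tag{16}
$$

Join $j$ to $1$ by a path inside $K_{j\wedge1}$, ignoring directions. Each of its edges $(i,l)$ has $\pi_iP_{il}\ge\pi_j/(2n\Lambda)$. Thus $\pi_j|f_j-f_1|^2\le4n^2\Lambda\mathcal D(f)$, and so ${\rm Var}_\pi f\le4n^3\Lambda\mathcal D(f)$.

Nonzero transition probabilities are at least $1/(2n)$, which gives $\min_i\pi_i\ge(2n)^{-n}$. With (16), we obtain
$$
\|P^T-\mathbf 1\pi^\top\|_\infty\le(2n)^{n/2}e^{-T/(4n^4\Lambda)}\le\tfrac12 .
$$
Submultiplicativity gives the first estimate in (5).

The off-diagonal numbers $\pi_iP_{ij}$ form a circulation, hence a nonnegative combination of simple directed cycles. On one cycle, the sum $\sum\bar f_i(f_i-f_j)$ is unchanged when a constant is subtracted from $f$. Its modulus is therefore at most $(\sum|f_i-f_j|)^2\le n\sum|f_i-f_j|^2$. It follows that
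$$
|\langle f,(I-P)f\rangle_\pi|\le2n\mathcal D(f).
$$
Let $\|f\|_\pi=1$ and $\beta=\langle f,Pf\rangle_\pi$. By (16), $|\beta|\le1-\mathcal D(f)/n$. Hence $|1-\beta|\le2n^2|z-\beta|$, and
$$
|z-1|\le(1+2n^2)|z-\beta|\le(1+2n^2)\|(zI-P)f\|_\pi .
$$
So every diagonal entry of $(z-1)(zI-P)^{-1}$ has modulus at most $1+2n^2$.

The $j$th column $h$ of this matrix satisfies $|h_i|\le\sum_lP_{il}|h_l|$ for $i\ne j$. By irreducibility, $|h_i|$ is largest at $i=j$. The same bound therefore holds for all entries. □

### Proof of Lemma 3.3

We use the energy argument behind the circle criterion (see [9] for its use in optimization), followed by Datko's summability argument [5]. Put
$$
e^t=\mathbf x^t-\mathbf 1x^{*\top},\qquad h^t=\nabla f(\mathbf x^t)-\nabla f(\mathbf 1x^{*\top}),\qquad q^t=\mathbf g^t+h^t .
$$
Then $\mathbf 1^\top q^t=0$, and (2) becomes
$$
e^{t+1}=\Phi e^t+\alpha(q^t-h^t),\qquad q^{t+1}=\Psi q^t+(I-\Psi)h^t. \tag{17}
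$$
Define
$$
Z_\Phi(z)=\sum_{t\ge0}(\Phi^t-\mathbf 1u^\top)z^{-t-1},\qquad
Z_\Psi(z)=\sum_{t\ge0}(\Psi^t-v\mathbf 1^\top)z^{-t-1}.
$$
The transfer function from $h$ to $e$ is $-\alpha$ times
$$
(z-1)(zI-\Phi)^{-1}(zI-\Psi)^{-1}=\frac{\sigma\mathbf 1\mathbf 1^\top}{z-1}+F(z),
$$
where
$$
F=\mathbf 1u^\top Z_\Psi+Z_\Phi v\mathbf 1^\top+(z-1)Z_\Phi Z_\Psi .
$$
By (5), on the unit circle both $Z_\Phi$ and $Z_\Psi$ have norm $\lesssim T$, while $(z-1)Z_\Phi$ has norm $\lesssim1$. So $F$ is causal and stable, with $\ell^2$ gain at most some $\Gamma=\Gamma(n,T)$ satisfying $T\le\Gamma\lesssim T$. Choose
$$
\alpha=\frac1{4L(\Gamma+n)} .
$$

When $h=0$, the solution of (17) has $q$-component $\hat q^t=(\Psi^t-v\mathbf 1^\top)q^0$. Its $e$-component is $\mathbf 1\xi^0+\eta^t$, where
$$
\begin{aligned}
\xi^0&=u^\top e^0+\alpha\sum_{s\ge0}u^\top\hat q^s,\\
\eta^t&=(\Phi^t-\mathbf 1u^\top)e^0+\alpha\sum_{s<t}(\Phi^{t-1-s}-\mathbf 1u^\top)\hat q^s-\alpha\mathbf 1\sum_{s\ge t}u^\top\hat q^s .
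\end{aligned}
$$
Since $\alpha LT\le1$, estimate (5) and Young's convolution inequality give
$$
\|\xi^0\|^2\lesssim E_0,\qquad \sum_t\big(\|\eta^t\|^2+L^{-2}\|\hat q^t\|^2\big)\lesssim TE_0 .
$$
The actual solution is
$$
e^t=\mathbf 1\xi^t-\alpha(Fh)^t+\eta^t,\qquad \xi^{t+1}=\xi^t-\alpha\sigma\mathbf 1^\top h^t .
$$
Take the inner product with $h^t$ and sum over $t<N$. Telescoping $\|\xi^t\|^2$, and using $\langle\eta,h\rangle\le L\|\eta\|^2+\|h\|^2/(4L)$, we obtain
$$
\sum_{t<N}\langle e^t,h^t\rangle\le\frac{\|\xi^0\|^2}{2\alpha\sigma}
+\Big(\frac{\alpha\sigma n}2+\alpha\Gamma+\frac1{4L}\Big)\sum_{t<N}\|h^t\|^2+L\sum_t\|\eta^t\|^2 .
$$
The coefficient in parentheses is at most $1/(2L)$. Assumption 2 gives
$$
\langle e^t,h^t\rangle\ge\max\{\mu\|e^t\|^2,\ \|h^t\|^2/L\}.
$$
The middle term can thus be absorbed on the left, and $\sum_t\langle e^t,h^t\rangle\lesssim LTE_0/\sigma$.

The transfer function from $h$ to $q$ is $Z_\Psi(z)(I-\Psi)=I-(z-1)(zI-\Psi)^{-1}$, which has gain $\lesssim1$. Altogether, $\sum_tE_t\le BE_0$ for some $B$ with $1<B\lesssim\kappa T/\sigma$.

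The same argument applies from any starting time. Hence $U_t=\sum_{s\ge t}E_s\le BE_t$, and $U_{t+1}=U_t-E_t\le(1-1/B)U_t$. Since $E_t\le U_t$, the lemma follows. □

### Proof of Lemma 3.4

For $p<n$, the only edge leaving $\{1,\dots,p\}$ is $(p,p+1)$. At most $k+1$ edges enter this set, one of which is $(p+1,p)$. By (7),
$$
y_p=\sum_{e\in{\rm in}(\{1,\dots,p\})}y(e),\qquad 1\le\frac{y_p}{y_{p+1}}\le k+1. \tag{18}
$$
So the natural numbering is admissible, the elimination tree is a path, and $\Lambda=1$.

We claim that, for some $\bar a$ with $a_k\le\bar a<a_k^2$,
$$
C^{-1}\bar a^{-j}\le y_j/y_1\le Ca_k^{-j}. \tag{19}
$$
By (18), the nodes within distance $d+2$ of either end affect only the constant.

If $k=1$ and $(p,p-2)$ is an edge, then (18) gives $y_{p-1}=2y_p$ and $y_{p-2}=3y_p$. Take $\bar a=\sqrt3$.

If $r=0$, then $y_p=\sum_{j=1}^d(d+1-j)y_{p+j}$ for $d\le p\le n-d$. By (4), $\lambda_d^py_p$ is a convex combination of the next $d$ terms of the same sequence. Take $\bar a=\lambda_d$.

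If $d\ge3$ and $r\ge1$, let $s_p\in\{d,d+1\}$ be the number of backward edges leaving a node $p\ge d+2$. By (18), $y_{p-1}\ge dy_p$. For $d+2\le p\le n-d-1$, equation (1) gives
$$
\frac{y_{p-1}}{y_p}=s_p+1-\sum_{j=1}^{s_p}\frac{y_{p+j}}{y_p}\in\Big[s_p+1-\frac1{d-1},\ s_p+1\Big].
$$
In each period, $s_p=d+1$ for a fraction $\theta$ of the nodes. Take $\bar a=(d+1)^{1-\theta}(d+2)^\theta$, which satisfies $\bar a\le d+2<d^2\le a_k^2$. This proves (19).

Reversing the edges and applying $i\mapsto n+1-i$ gives a graph of the same family, possibly with another residue set. Hence $\Lambda^-=1$, so $T\lesssim1$, and
$$
\bar a^{-j}\lesssim v_j\lesssim a_k^{-j},\qquad \bar a^{-(n-j)}\lesssim u_j\lesssim a_k^{-(n-j)} .
$$
Therefore $\sigma\lesssim a_k^{-n}$ and $\bar a^{-n/2}\lesssim\max\{u_j,v_j\}$. Take $\zeta=\sqrt{\bar a}/a_k$. □

### Proof of Lemma 3.5

It suffices to work in one coordinate, with the matrix $M$ in (3). This matrix preserves the subspace $\mathcal S=\{(x,g):\mathbf 1^\top(x+g)=0\}$. We show that the inverse of $I-M$ on $\mathcal S$ has a large trace.

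Let $\Phi_0$ be $\Phi$ at $\rho=\frac12$. Put
$$
X=\frac1{2\rho}\sum_{t\ge0}(\Phi_0^t-\mathbf 1u^\top),\qquad
Y=\sum_{t\ge0}(\Psi^t-v\mathbf 1^\top),\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^\top .
$$
Then
$$
(I-\Phi)X=I-\mathbf 1u^\top,\quad (I-\Psi)Y=I-v\mathbf 1^\top,\quad u^\top X=0,\quad \mathbf 1^\top Y=0,\quad Yv=0 .
$$
Set $p=Y^\top u$ and $q=Xv$. For $(\xi,\eta)\in\mathcal S$, substitution shows that $(I-M)(x,g)=(\xi,\eta)$ is solved in $\mathcal S$ by
$$
\chi=-\frac{u^\top\xi/\epsilon+p^\top(\xi+\eta)}\sigma,\qquad
g=Y(\xi+\eta)+\chi v,\qquad x=JX(\xi+\epsilon g)-\frac\chi n\mathbf 1 .
$$
Thus $I-M$ is invertible on $\mathcal S$. Its inverse is $Q_0+Q_1$, where $Q_0$ collects the terms without $\chi$ and
$$
Q_1(\xi,\eta)=\chi\cdot(\epsilon Jq-\mathbf 1/n,\ v).
$$
Since $T\lesssim1$, we have $|{\rm tr}\,Q_0|\lesssim(1+\epsilon)/\rho$. The trace of the rank-one map $Q_1$ is the value of $\chi$ at $(\epsilon Jq-\mathbf 1/n,v)$. Using $u^\top q=p^\top v=0$, we find
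$$
{\rm tr}\,Q_1=\frac{(1+\epsilon\mathbf 1^\top p)(1+\epsilon\mathbf 1^\top q)-n\epsilon^2p^\top q}{\epsilon n\sigma}. \tag{20}
$$

We now estimate $p$ and $\tilde q=2\rho q$. Neither depends on the parameters, and
$$
p_j=\sum_{t\ge0}\big((u^\top\Psi^t)_j-\sigma\big),\qquad
\tilde q_j=\sum_{t\ge0}\big((\Phi_0^tv)_j-\sigma\big).
$$
Let $t_1=T\lceil\log_2(4T/\sigma)\rceil$. Since $\sigma\ge(2n)^{-n}$, we have $t_1\lesssim1$. By (5), each series has absolute sum at most $4T$, and its terms with $t\ge t_1$ contribute at most $\sigma$ in absolute value.

The identities $u^\top\Psi^tv=u^\top\Phi_0^tv=\sigma$ give
$$
0\le(u^\top\Psi^t)_j\le\sigma/v_j,\qquad 0\le(\Phi_0^tv)_j\le\sigma/u_j .
$$
Keeping the terms with $t=0$ for the lower bounds, we obtain
$$
p_j\ge u_j-(t_1+1)\sigma,\qquad \tilde q_j\ge v_j-(t_1+1)\sigma,\qquad
|p_j\tilde q_j|\le\frac{4T(t_1+1)\sigma}{\max\{u_j,v_j\}} .
$$
By Lemma 3.4, once $n$ exceeds a bound depending only on $k$,
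$$
\mathbf 1^\top p\ge\tfrac12,\qquad \mathbf 1^\top\tilde q\ge\tfrac12,\qquad n|p^\top\tilde q|\le\tfrac18 .
$$
The numerator in (20) is then at least
$$
\Big(1+\frac\epsilon2\Big)\Big(1+\frac\epsilon{4\rho}\Big)-\frac{\epsilon^2}{16\rho}\ge\frac{\epsilon(1+\epsilon)}{16\rho}.
$$
Since $\sigma$ is exponentially small, ${\rm tr}\,Q_1$ dominates ${\rm tr}\,Q_0$ uniformly in $\epsilon$ and $\rho$. For $n\ge n_0(k)$ we get
$$
{\rm tr}(Q_0+Q_1)\ge\frac{1+\epsilon}{32\rho n\sigma}\ge\frac1{32n\sigma}.
$$
As $\dim\mathcal S<2n$, the matrix $M$ has an eigenvalue $z\ne1$ with $|1-z|\le64n^2\sigma$.

It remains to excite this eigenvalue from $\mathbf x^0=c$, $\mathbf g^0=0$. Let $(\ell_1^\top,\ell_2^\top)$ be a left eigenvector for $z$. Since $M$ fixes $(\mathbf 1,0)$, we have $\ell_1^\top\mathbf 1=0$.

If $\ell_1=0$, the eigenvector equations force $\ell_2$ to be a multiple of $u$, and $u$ to be a positive left eigenvector of $\Psi$. Then $u=\mathbf 1/n$ and $\sigma=1/n$, which is false for large $n$.

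So there is a real vector $c$ with $\mathbf 1^\top c=0$ and $\ell_1^\top c\ne0$. For this input, $x^*=0$ and
$$
\ell_1^\top\mathbf x^t+\ell_2^\top\mathbf g^t/\mu=z^t\ell_1^\top c .
$$
Finally, $\alpha\mathbf g^t=\mathbf x^{t+1}-\Phi\mathbf x^t$, so $\limsup_t\|\mathbf x^t\|^{1/t}\ge|z|\ge1-64n^2\sigma$. □
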